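# The Worst-Case Chebyshev Radius in Training PINNs: Only the Euclidean Norm Keeps It Positive in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chebyshev-center direction selection trains a physics-informed neural network (PINN) by following the center of a largest $\ell_q$ ball in the dual cone of the loss gradients. The radius of this ball sets both the stopping rule and the convergence bound, while the conjugate exponents $p$ and $q$ are left to the user. We ask for which $p$ a well-posed PDE keeps the radius away from zero. We consider wide two-layer ReLU$^k$ networks and any uniquely solvable second-order elliptic Dirichlet problem on a smooth bounded domain in dimension $d\ge3$. The radius then has a positive lower bound, uniform in the data and the collocation points, if and only if $p=2$. For every other $p$ and every tolerance, there are data on which the algorithm stops at its random initialization. The obstruction is a Kakeya configuration created by the curvature of the boundary. On the disk there is no obstruction for any $1<p<\infty$. On the three-dimensional ball we determine the exact decay exponent for $p\ge4/3$ and find a transition at $p=4$.

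## 1 Introduction

A physics-informed neural network [2] is trained on a residual loss and a boundary loss, whose gradients can point in nearly opposite directions. Several methods therefore select an update that decreases both losses [3, 4]. Yoon, Bae, Ho-Nguyen and Lee [1] derive such an update from the Chebyshev center of the dual cone, in a general $\ell_p/\ell_q$ geometry.

Their analysis depends on the Chebyshev radius $r^\star$. Their algorithm stops when $r^\star\le\epsilon$, and until then it satisfies a convergence bound proportional to $\epsilon^{-2}$. This theory has the same form for every $1<p<\infty$, and it does not estimate $r^\star$. The relation between $p$ and the PDE is left open in [1].

For arbitrary objectives no estimate is possible. The two losses of a PINN, however, come from a well-posed boundary value problem, in which the source and the boundary values can be prescribed independently. This suggests a question. *For which $p$ does well-posedness of the PDE prevent the Chebyshev radius from collapsing?*

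Elliptic problems are well posed in $L^p$ Sobolev spaces for every $1<p<\infty$, so one might expect all these exponents to work. We show that for wide two-layer ReLU$^k$ networks in dimension $d\ge3$, only $p=2$ does. This holds on every smooth bounded domain and for every uniquely solvable second-order elliptic Dirichlet problem, whether one layer or both are trained. The proof zooms in at a curved boundary point. There, the boundary gradient, viewed as a function of the neuron, solves a Schrödinger equation. Ellipticity lets the residual gradient cancel most of this solution outside a fixed time interval. When $p\ne2$, a Kakeya arrangement of wave packets makes the part inside the interval negligible.

We complement this with two benchmark domains. On the disk the radius is bounded below for every $1<p<\infty$, so the condition $d\ge3$ is needed. On the three-dimensional ball, with output-layer training and boundary residuals of degree at most $\Lambda$, the worst radius is $\Lambda^{-(1/2-2/p)_++o(1)}$ for every $p\ge4/3$. By duality, our main theorem also determines which spaces of networks with $L^q$ coefficients, $1<q<\infty$, are preserved by the Dirichlet problem. The counterexamples we know of concern only the Barron endpoint $q=1$ [20–22].

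## 2 Preliminaries

Throughout, $d\ge2$ and $k\ge3$ are integers, $1<p<\infty$, and $q=p/(p-1)$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $d,k,p$ and the PDE.

**Elliptic PINNs.** Let $\Omega$ be a domain with $C^\infty$ boundary, contained in the unit ball of $\mathbb R^d$. Let
$$\mathcal N=\sum_{i,j}A_{ij}\partial_i\partial_j+\sum_iA_i\partial_i+A_0$$
have smooth real coefficients, with $(A_{ij})$ symmetric and positive definite on $\overline\Omega$. We assume that the homogeneous Dirichlet problem has only the zero solution. A collocation set $\mathcal X$ consists of distinct points $x_1,\dots,x_{N_{\rm r}}\in\Omega$ and $y_1,\dots,y_{N_{\rm b}}\in\partial\Omega$. For data $(f_{\rm r},f_{\rm b})$, the losses are
$$\mathcal L_{\rm r}=\frac1{N_{\rm r}}\sum_i\big(\mathcal Nu_\theta(x_i)-f_{\rm r}(x_i)\big)^2,\qquad \mathcal L_{\rm b}=\frac1{N_{\rm b}}\sum_i\big(u_\theta(y_i)-f_{\rm b}(y_i)\big)^2 .$$

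**The Chebyshev radius.** Suppose the loss gradients $g_{\rm r},g_{\rm b}$ at $\theta$ are nonzero. The duality result of [1, Proposition 3.2] gives
$$r^\star(\theta)=\max_{\|v\|_q\le1}\ \min_{i\in\{{\rm r},{\rm b}\}}\frac{g_i^\top v}{\|g_i\|_p}=\min_{\substack{s,t\ge0\\ s+t>0}}\frac{\|sg_{\rm r}+tg_{\rm b}\|_p}{s\|g_{\rm r}\|_p+t\|g_{\rm b}\|_p}.\tag{1}$$
The Euclidean direction appears earlier in [5, 6]. Non-Euclidean multi-objective updates are also studied in [7].

**Two-layer networks.** Put $\sigma_j(t)=t_+^j/j!$, and let $\mu$ be the uniform probability measure on $S^{d-1}\times[-1,1]$. At initialization $\theta_0$, the pairs $(w_j,b_j)$ have law $\mu$ and the $a_j$ are uniform signs, all independent. We treat two models.

- **(O)** $u_\theta(x)=\frac1N\sum_{j\le N}a_j\sigma_k(w_j^\top x-b_j)$, where only the output weights $a_j$ are trained.
- **(F)** $u_\theta(x)=\frac1N\sum_{j\le N}a_j\sigma_{k+1}(w_j^\top x-b_j)$, where all of $a_j,w_j,b_j$ are trained.

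Write $z=w^\top x-b$. Up to signs and the factor $1/N$, the initial gradient of $u_\theta(x)$ with respect to one neuron is the following function of $(w,b)$:
$$\Phi(x)=\sigma_k(z)\quad\text{in (O)},\qquad \Phi(x)=\big(\sigma_k(z),\,x\sigma_k(z),\,\sigma_{k+1}(z)\big)\quad\text{in (F)}.$$
For such functions, $\|\cdot\|_p$ is the $L^p(\mu)$ norm, with the $\ell_p$ norm on components.

## 3 Methodology

### 3.1 The Chebyshev radius of a boundary value problem

We first remove the dependence on the data and on the collocation points.

**Definition 3.1 (Worst-case radius).** Let
$$r_p=\inf_{\mathcal X}\ \lim_{N\to\infty}\ \inf_{f_{\rm r},f_{\rm b}}r^\star(\theta_0),$$
where the inner infimum is over data for which both gradients are nonzero.

This quantity depends only on the two spaces
$$V_{\rm r}=\operatorname{span}\{\mathcal N\Phi(x):x\in\Omega\},\qquad V_{\rm b}=\operatorname{span}\{\Phi(y):y\in\partial\Omega\}.$$
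Let $\kappa_p$ be the largest constant such that
$$\kappa_p\|g_{\rm b}\|_p\le\|g_{\rm r}+g_{\rm b}\|_p\qquad\text{for all }g_{\rm r}\in V_{\rm r},\ g_{\rm b}\in V_{\rm b}.\tag{2}$$

**Proposition 3.2.** For each $\mathcal X$, the limit in Definition 3.1 exists almost surely and is deterministic. Moreover,
$$r_p=\inf_{g_{\rm r}\in V_{\rm r},\ 0\ne g_{\rm b}\in V_{\rm b}}\frac{\|g_{\rm r}+g_{\rm b}\|_p}{\|g_{\rm r}\|_p+\|g_{\rm b}\|_p},\qquad \frac{\kappa_p}{2+\kappa_p}\le r_p\le\kappa_p.\tag{3}$$

### 3.2 Dual formulation as a regularity question

Consider the space of infinitely wide linearized networks with $L^q$ coefficients,
$$\mathcal F_q=\Big\{x\mapsto\int a^\top\Phi(x)\,d\mu\ :\ a\in L^q(\mu)\Big\}.$$
Spaces of this kind are studied in [12, 15].

**Proposition 3.3.** We have $\kappa_p>0$ if and only if, for every $u\in\mathcal F_q$, there is $v\in\mathcal F_q$ with $\mathcal Nv=0$ in $\Omega$ and $v=u$ on $\partial\Omega$.

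Thus the radius does measure well-posedness, but in the function space determined by the network and the norm.

### 3.3 Dichotomy in the norm parameter

The following theorem is our main result. It holds in both models.

**Theorem 3.4.** For every $d\ge2$ we have $r_2>0$. If $d\ge3$ and $p\ne2$, then $r_p=0$. Equivalently, for $d\ge3$ the Dirichlet problem is solvable within $\mathcal F_q$ if and only if $q=2$.

The Euclidean case follows quickly from elliptic regularity. The converse rests on two propositions. For a quadratic form $Q$ on $\mathbb R^{d-2}$ and $h\in C_c^\infty(\mathbb R^{d-2})$, put
$$Eh(\tau,\xi)=\int e^{i(\xi^\top Z+\tau Q(Z))}h(Z)\,dZ,\qquad W_h(\tau)=\frac{\|Eh(\tau,\cdot)\|_{L^p}^p}{(1+\tau^2)^{(kp+d+1)/2}}.$$
When $d=2$, set $\|Eh(\tau,\cdot)\|_{L^p}=1$. The function $Eh$ solves a free Schrödinger equation. Its time variable $\tau$ will be the ratio of the normal component of a weight $w$ to a tangential component.

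**Proposition 3.5.** There are a positive definite diagonal form $Q$ and a number $\tau_0$ with $\operatorname{Im}\tau_0>0$, depending only on $\Omega$ and $\mathcal N$, such that the following holds. For every $h$ and every complex polynomial $P$ with $P(0)=1$,
$$\kappa_p^p\int_{\mathbb R}W_h\,d\tau\le\int_{\mathbb R}\Big|P\Big(\frac{\tau-\tau_0}{\tau-\bar\tau_0}\Big)\Big|^pW_h\,d\tau.\tag{4}$$

Here $h$ describes the boundary residual. The polynomial $P$ describes the interior residual as a function of the distance to the boundary. For $p=2$, Plancherel's theorem fixes the shape of $W_h$. For other exponents, $W_h$ can be made very uneven.

**Proposition 3.6.** Let $d\ge3$ and $p\ne2$, and let $Q$ be positive definite and diagonal. For every bounded interval $I$ there is a bounded interval $J$ such that
$$\inf_{h\ne0}\frac{\|Eh\|_{L^p(I\times\mathbb R^{d-2})}}{\|Eh\|_{L^p(J\times\mathbb R^{d-2})}}=0.$$

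This proposition adapts Fefferman's argument for the ball multiplier [8]. Its proof uses a standard digit construction of Besicovitch sets, as presented by Wolff [9].

### 3.4 Consequences for the algorithm

Theorem 3.4 transfers to networks of finite width.

**Corollary 3.7.**

(a) Let $p=2$ and $\epsilon<r_2$. For every $\mathcal X$ there is $\delta>0$ such that, almost surely for all large $N$, we have $r^\star(\theta)>\epsilon$ for all data and all $\theta$ with $\|\theta-\theta_0\|_\infty\le\delta$ at which both losses are positive. In model (O) one can take $\delta=\infty$.

(b) Let $d\ge3$, $p\ne2$ and $\epsilon>0$. There are a collocation set and polynomial data such that, almost surely for all large $N$, Algorithm 1 of [1] with threshold $\epsilon$ terminates at $\theta_0$. Both losses at $\theta_0$ are bounded away from zero as $N\to\infty$, although the network can make both vanish.

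The Euclidean constant is positive, but it cannot be uniform in the dimension or in the smoothness of the activation.

**Proposition 3.8.** If $\mathcal N=\Delta$, then on every domain
$$r_2\le\frac{\Gamma\big(k+\frac{d+1}2\big)}{\sqrt{\Gamma(2k+d)}}=O\big((k+d)^{1/4}\,2^{-k-d/2}\big),$$
with an absolute implied constant.

**Remark 3.9.** Positivity needs hypotheses on both the boundary and the activation. Take $\mathcal N=\Delta$.

- On a cube, $\Delta\Phi$ at a vertex is a sum of second derivatives along edges. It therefore lies in $\overline{V_{\rm r}}\cap\overline{V_{\rm b}}$, and $\kappa_p=0$ for all $p$.
- If $\Phi=\tanh z$, every element of $\mathcal F_q$ is bounded and real-analytic on $\mathbb R^d$. By Liouville's theorem, those harmonic in $\Omega$ are constant. The proof of Proposition 3.3 again gives $\kappa_p=0$ for all $p$.

## 4 Comparative analysis

### 4.1 Comparison with analyses of gradient conflict

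**Direction-selection methods.** For two losses and $p=2$, the Chebyshev direction agrees with the Center variant of DCGD [3] and with ConFIG [4], as shown in [1]. Corollary 3.7(a) therefore applies to all three. It bounds the cosine between the two gradients below by $2\epsilon^2-1$. The convergence theorem of [1] allows early termination. Corollary 3.7 shows that, in the regime it covers, this depends on the norm: for $p=2$ and small $\epsilon$ it cannot occur while both losses are positive, whereas for $p\neq2$ and $d\ge3$ it can occur immediately.

**Gradient pathologies and kernel positivity.** Wang, Teng and Perdikaris [16] study the imbalance of gradient magnitudes, and Luo et al. [17] give conditions under which the gradients conflict. Positivity of the tangent Gram matrix [18, 19] implies $r^\star>0$ for a fixed collocation set and every $p$. The smallest eigenvalue tends to zero as the points become dense, however, so this gives no uniform bound. The difference between exponents appears only when uniformity is required.

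### 4.2 Comparison with regularity theory in network spaces

**The Hilbert case.** The identification of $\mathcal F_2$ with a Sobolev space is known for closely related parameter distributions [12, 13]. Lemma A.1 proves the version we need, using the Radon-transform viewpoint of [14].

**The Barron endpoint.** E and Wojtowytsch [20] showed that harmonic extension does not preserve the ReLU Barron space on balls with $d\ge3$. Vaishampayan and Wojtowytsch [21] proved failure for ReLU$^k$ on the half-plane, and Wojtowytsch [22] showed that the extension of ReLU data need not be Lipschitz. These results allow measures as coefficients, and a single neuron is already a counterexample. The failure in Theorem 3.4 has a different cause. It persists for $q$ arbitrarily close to $2$, and it is absent on the disk.

## 5 Benchmark domains

We now take $\mathcal N=\Delta$ on the unit ball, where spherical harmonics give more precise information.

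### 5.1 The disk

**Theorem 5.1.** If $d=2$, then $r_p>0$ for every $1<p<\infty$, in both models.

### 5.2 The three-dimensional ball

Let $d=3$ and consider model (O). Define $r_p(\Lambda)$ by the infimum in (3), with $g_{\rm b}$ ranging over the nonzero functions $\int_{S^2}\Phi(y)\nu(y)\,dy$ with $\nu$ a polynomial of degree at most $\Lambda$. These are the gradients of the population boundary loss when the boundary residual is $\nu$. As $\Lambda$ grows they become dense in $\overline{V_{\rm b}}$, so $r_p(\Lambda)$ decreases to $r_p$.

**Theorem 5.2.** Let $p\ge4/3$ and $\delta(p)=\max\{0,\frac12-\frac2p\}$. For every $\varepsilon>0$ and all $\Lambda\ge1$,
$$c_\varepsilon\,\Lambda^{-\delta(p)-\varepsilon}\le r_p(\Lambda)\le C\,\Lambda^{-\delta(p)},$$
where $c_\varepsilon,C>0$ do not depend on $\Lambda$.

The lower bound uses the sharp local smoothing theorem for waves on surfaces, due to Gao, Liu, Miao and Xi [11], who build on Guth, Wang and Zhang [10]. Together with Theorem 3.4, it gives three regimes.

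| Norm parameter | Behavior of $r_p(\Lambda)$ as $\Lambda\to\infty$ |
|---|---|
| $p=2$ | bounded below |
| $4/3\le p\le4$, $p\ne2$ | tends to zero, more slowly than any power |
| $p>4$ | $\Lambda^{-(1/2-2/p)+o(1)}$ |

## 6 Conclusions

For wide two-layer ReLU$^k$ networks, a uniform lower bound on the Chebyshev radius is equivalent to solvability of the PDE within the function space of the network. For elliptic Dirichlet problems in three or more dimensions, this singles out the Euclidean norm among the $\ell_p$ norms with $1<p<\infty$.

These are worst-case statements, and Theorem 5.2 shows that the collapse can be very slow for moderate $p$. They do not explain the ablation in [1], which favors $p=2$ but uses a tanh network on Burgers' equation. We have not determined the decay exponent for $1<p<4/3$, or the behavior of $r_p$ for $p\ne2$ on smooth planar domains other than the disk.

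## Appendix A. Additional detail and proofs for Section 3

### A.1 The Euclidean norm of a gradient

For a distribution $\rho$ of order at most two supported in the closed unit ball, put $G\rho(w,b)=\langle\rho,\sigma_k(w^\top\cdot-b)\rangle$. In model (O), $\langle\rho,\Phi\rangle=G\rho$. In model (F), the identity $(k+1)\sigma_{k+1}(z)=z\sigma_k(z)$ gives
$$\|\langle\rho,\Phi\rangle\|_p\asymp\|G\rho\|_p+\sum_i\|G(x_i\rho)\|_p,\tag{5}$$
where $x_i$ denotes the $i$th coordinate function. Since $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k/k!$, we also have
$$G\rho(w,b)+(-1)^kG\rho(-w,-b)=\langle\rho,(w^\top x-b)^k\rangle/k!.\tag{6}$$
The coefficients of this polynomial in $b$ are nonzero multiples of the moments $\langle\rho,(w^\top x)^j\rangle$ for $j\le k$. These moments are therefore controlled by the $L^1(-1,1)$ norms of $G\rho(\pm w,\cdot)$.

**Lemma A.1.** Let $s=k+\frac{d+1}2$, and let $\rho$ be a finite combination of $\partial^\alpha\delta_x$ with $|\alpha|\le2$ and $|x|\le1$. Then $\|\langle\rho,\Phi\rangle\|_2\asymp\|\rho\|_{H^{-s}(\mathbb R^d)}$.

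*Proof.* Multiplication by a cut-off coordinate function is bounded on $H^{-s}$. By (5), it suffices to treat $G\rho$.

Let $\rho_w$ be the image of $\rho$ under $x\mapsto w^\top x$. On $[-1,1]$, any $\phi\in H^{k+1}(\mathbb R)$ equals its degree-$k$ Taylor polynomial at $-1$ plus $\int_{-1}^1\phi^{(k+1)}(b)\sigma_k(\cdot-b)\,db$. With (6), this gives
$$\|\rho_w\|_{H^{-k-1}}\lesssim\|G\rho(w,\cdot)\|_{L^2}+\|G\rho(-w,\cdot)\|_{L^2}.$$
Conversely, for $a\in L^2(-1,1)$, a cutoff of $\int a(b)\sigma_k(\cdot-b)\,db$ has $H^{k+1}$ norm $\lesssim\|a\|_{L^2}$. Hence $\|G\rho(w,\cdot)\|_{L^2}\lesssim\|\rho_w\|_{H^{-k-1}}$.

Since $\hat\rho_w(t)=\hat\rho(tw)$, polar coordinates give
$$\|G\rho\|_2^2\asymp\int|\hat\rho(\xi)|^2\,|\xi|^{1-d}(1+|\xi|^2)^{-k-1}\,d\xi.$$
This dominates $\|\rho\|_{H^{-s}}^2$. The reverse bound is clear on $|\xi|\ge1$. On $|\xi|\le1$, testing against a cutoff of $e^{-i\xi^\top x}$ gives $|\hat\rho(\xi)|\lesssim\|\rho\|_{H^{-s}}$, and $|\xi|^{1-d}$ is integrable there. ∎

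### A.2 Proof of Proposition 3.2

Fix $\mathcal X$. For a coefficient vector $c=(c^{\rm r},c^{\rm b})$, put
$$\rho_c=\sum_ic_i^{\rm r}\mathcal N^*\delta_{x_i}+\sum_ic_i^{\rm b}\delta_{y_i},\qquad n(c)=\|\langle\rho_c,\Phi\rangle\|_p,\qquad n_\theta(c)=N^{1-1/p}\|\nabla_\theta\langle\rho_c,u_\theta\rangle\|_p.$$
By Lemma A.1, $n$ is a norm.

The quantity $n_{\theta_0}(c)^p$ is an average of $N$ bounded i.i.d. variables with mean $n(c)^p$. The seminorms $n_{\theta_0}$ are Lipschitz uniformly in $N$. The strong law of large numbers, applied on a countable dense set of $c$, therefore gives
$$\sup_{c\ne0}\,|n_{\theta_0}(c)/n(c)-1|\to0\quad\text{almost surely}.\tag{7}$$

The two loss gradients correspond to $(c^{\rm r},0)$ and $(0,c^{\rm b})$, with coefficients proportional to the residuals. The data can prescribe these residuals arbitrarily. By (1) and (7),
$$\inf_{f_{\rm r},f_{\rm b}}r^\star(\theta_0)\to\inf_{c\ne0}\frac{n(c)}{n(c^{\rm r},0)+n(0,c^{\rm b})}.$$
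Taking the infimum over $\mathcal X$ proves the formula in (3). The two inequalities follow from
$$\|g_{\rm b}\|_p\le\|g_{\rm r}\|_p+\|g_{\rm b}\|_p\le\|g_{\rm r}+g_{\rm b}\|_p+2\|g_{\rm b}\|_p.\qquad∎$$

### A.3 Proof of Proposition 3.3

Let $u,v\in\mathcal F_q$ have coefficients $a,a'$. Then $v$ solves the stated problem exactly when
$$\langle a',g_{\rm r}+g_{\rm b}\rangle=\langle a,g_{\rm b}\rangle\qquad\text{for all }g_{\rm r}\in V_{\rm r},\ g_{\rm b}\in V_{\rm b}.$$
If $\kappa_p>0$, the right side is a well-defined bounded functional of $g_{\rm r}+g_{\rm b}$, and the Hahn–Banach theorem supplies $a'$.

Conversely, suppose $a'$ exists for every $a$. Then the set of $g_{\rm b}$ satisfying $\|g_{\rm r}+g_{\rm b}\|_p\le1$ for some $g_{\rm r}$ is weakly bounded. It is therefore bounded, so $\kappa_p>0$. ∎

### A.4 Proof of Proposition 3.5

Inequality (2) extends to the closures of $V_{\rm r}$ and $V_{\rm b}$. It extends to their complexifications with the same constant: apply it to $\operatorname{Re}(e^{i\alpha}g_{\rm r})$ and $\operatorname{Re}(e^{i\alpha}g_{\rm b})$, and average the $p$th powers over $\alpha$.

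Let $x_0\in\partial\Omega$ maximize $|x|$. Choose an orthonormal frame consisting of principal directions at $x_0$ and the inner normal $e_d=-x_0/|x_0|$. Near $x_0$,
$$\Omega=\{x_0+(y_1,y',y_d):y_d>\psi(y_1,y')\},\qquad y'\in\mathbb R^{d-2}.$$
Here $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla^2\psi(0)$ is diagonal and positive definite. Put
$$\psi_\lambda(X,Z)=\lambda\psi\Big(\frac X\lambda,\frac Z{\sqrt\lambda}\Big),\qquad \Gamma_\lambda(X,Z,S)=x_0+\Big(\frac X\lambda,\frac Z{\sqrt\lambda},\frac{S+\psi_\lambda(X,Z)}\lambda\Big).$$
As $\lambda\to\infty$, $\psi_\lambda$ converges with all derivatives, locally uniformly, to a positive definite diagonal form $Q(Z)$.

In the same frame, let
$$\mathsf a(\tau)=A_{11}(x_0)+2A_{1d}(x_0)\tau+A_{dd}(x_0)\tau^2.$$
By ellipticity, $\mathsf a$ has roots $\tau_0,\bar\tau_0$ with $\operatorname{Im}\tau_0>0$.

Parametrize the neurons by $(\vartheta,\eta,B)$ through
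$$w=\big(\varrho\cos\vartheta,\ \eta/\sqrt\lambda,\ \varrho\sin\vartheta\big),\qquad\varrho=\sqrt{1-|\eta|^2/\lambda},\qquad b=w^\top x_0+B/\lambda.$$
Then $\mu$ is a constant multiple of $d\vartheta\,d\eta\,dB$ on a region $D_\lambda$. Every point with $\cos\vartheta\ne0$ lies in $D_\lambda$ for all large $\lambda$. On $D_\lambda$ we have $T:=1+|\eta|+|B|\le4\lambda$. Moreover,
$$\varphi:=\lambda(w^\top\Gamma_\lambda-b)=\varrho X\cos\vartheta+\eta^\top Z+\varrho(S+\psi_\lambda)\sin\vartheta-B.$$

**Step 1: Zooming in at the boundary.** Fix $M=k+d+2$, a function $F\in C_c^\infty(\mathbb R)$, and a compactly supported complex measure $m$ on $[0,\infty)$. Constants in this step may depend on $F$, $h$ and $m$. Define
$$[U]_{\lambda,m}=\iiint U(\Gamma_\lambda)\,F^{(M)}(X)h(Z)\,dX\,dZ\,dm(S),$$
$$I_j[m]=\iiint\sigma_j\big(X\cos\vartheta+\eta^\top Z+(S+Q(Z))\sin\vartheta-B\big)F^{(M)}(X)h(Z)\,dX\,dZ\,dm(S).$$
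We claim that, for every smooth function $A$ and $1\le j\le k+1$,
$$\mathbf 1_{D_\lambda}\,\lambda^j[A\sigma_j(z)]_{\lambda,m}\to A(x_0)I_j[m]\quad\text{in }L^p(d\vartheta\,d\eta\,dB).\tag{8}$$
Convergence almost everywhere is immediate from $\lambda^j\sigma_j(z)=\sigma_j(\varphi)$. Since $M-j\ge d+1$, it suffices to dominate the left side by $CT^{j-M}$.

This bound is trivial when $T$ is bounded. Near the support of the integrand, $\varphi=-B+O(1+|\eta|)$ and $\nabla_Z\varphi=\eta+O(1)$. For large $T$, one of two cases therefore holds throughout that region:

- (i) $|\varphi|\asymp T$;
- (ii) $|\eta|\asymp T$ and $\partial_e\varphi\ge|\eta|/2$, where $\partial_e$ is the $Z$-derivative along $e=\eta/|\eta|$.

In both cases the distributions $\sigma_j^{(l)}(\varphi)$ are well defined. Move all $M$ derivatives off $F$, and expand
$$\partial_X^M\big(A(\Gamma_\lambda)\sigma_j(\varphi)\big)=\sum_{l=0}^Mc_l\,\sigma_j^{(l)}(\varphi).$$
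We have $\partial_X^r[A(\Gamma_\lambda)]=O(\lambda^{-r})$ for $r\ge0$, and $\partial_X^r\varphi=O(\lambda^{1-r})$ for $r\ge1$. The same bounds hold after any $Z$-derivatives. Hence $c_l$ and its $Z$-derivatives are $O(\lambda^{l-M})=O(T^{l-M})$.

In case (i), use $|\sigma_j^{(l)}(\varphi)|\lesssim T^{j-l}$. In case (ii), integrate by parts $l$ times using
$$\sigma_j^{(l)}(\varphi)=(\partial_e\varphi)^{-1}\,\partial_e\big[\sigma_j^{(l-1)}(\varphi)\big].$$
The factor $(\partial_e\varphi)^{-1}$ and its derivatives are $O(T^{-1})$, and $|\sigma_j(\varphi)|\lesssim T^j$. In either case each term contributes $O(T^{l-M}T^{j-l})$. This proves (8).

For large $\lambda$, the functions $\lambda^k[\Phi]_{\lambda,\delta_0}$ and $\lambda^{k-2}[\mathcal N\Phi]_{\lambda,m}$ lie in the complexified closures of $V_{\rm b}$ and $V_{\rm r}$, respectively. The components of $\Phi$ and $\mathcal N\Phi$ are finite sums of terms $A(x)w^\alpha\sigma_j(z)$, with $j\ge k$ and $j\ge k-2$ respectively. By (8), only the terms with the smallest $j$ survive. The two limits are
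$$\mathbf v\,I_k[\delta_0]\qquad\text{and}\qquad \mathbf v\,c^2\mathsf a(\tau)\,I_{k-2}[m],$$
where $c=\cos\vartheta$ and $\tau=\tan\vartheta$. Here $\mathbf v=1$ in (O) and $\mathbf v=(1,x_0,0)$ in (F). Therefore
$$\kappa_p\|I_k[\delta_0]\|_{L^p}\le\|I_k[\delta_0]+c^2\mathsf a(\tau)I_{k-2}[m]\|_{L^p}.\tag{9}$$

**Step 2: Passing to a single frequency.** Take $F(X)=e^{-iX}\phi(X/R)$, with $0\ne\phi\in C_c^\infty(\mathbb R)$ and $R\ge1$. Let $j\le k$. Since $\sigma_j^{(j+1)}=\delta_0$,
$$I_j[m]=\frac{(-c)^{j+1}}{|c|}\iint F^{(M-j-1)}\Big(\frac{B-\eta^\top Z}c-\tau(S+Q(Z))\Big)h(Z)\,dZ\,dm(S).$$
Put $B=RB'$ and $\hat m(\tau)=\int e^{i\tau S}dm(S)$. As $R\to\infty$, we have pointwise
$$e^{iB/c}I_j[m]\to(-i)^M\frac{(-ic)^{j+1}}{|c|}\,\phi(B'/c)\,\hat m(\tau)\,Eh(\tau,\eta/c).$$

This convergence is dominated in $L^p(d\vartheta\,d\eta\,dB')$. Indeed, $I_j[m]$ is bounded uniformly in $R$ and vanishes unless $|B'|\lesssim1+|\eta|$. For large $|\eta|$, integrating by parts $d+1\le M-j-1$ times along $e$ gives $|I_j[m]|\lesssim|\eta|^{-d-1}$.

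Passing from $j=k$ to $j=k-2$ multiplies the limit by $-c^{-2}$. Take the limit in (9) and integrate out $B'$ and $\eta$. This produces the weight $|c|^{kp+d-1}\|Eh(\tau,\cdot)\|_{L^p}^p\,d\vartheta=W_h\,d\tau$, so
$$\kappa_p^p\int W_h\,d\tau\le\int|1-\mathsf a(\tau)\hat m(\tau)|^p\,W_h\,d\tau.\tag{10}$$

**Step 3: Choosing the interior profile.** The function $Eh$ is bounded, and it decays rapidly in $\xi$ for $|\xi|\ge C(1+|\tau|)$. Hence $W_h\lesssim(1+|\tau|)^{-kp-3}$, and $|\mathsf a|^pW_h$ is integrable. By truncation, (10) extends to all densities $m\in L^1(0,\infty)$.

Let $\zeta=(\tau-\tau_0)/(\tau-\bar\tau_0)$. Since $P(0)=1$, the function $(1-P(\zeta))/\mathsf a(\tau)$ is a linear combination of $(\tau-\bar\tau_0)^{-l}$ with $l\ge2$. Each of these is a multiple of $\hat m$ for the integrable density $m(S)=S^{l-1}e^{-i\bar\tau_0S}$. We can therefore arrange $1-\mathsf a\hat m=P(\zeta)$, which proves (4). ∎

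### A.5 Proof of Proposition 3.6

Take $h$ to be a function of $Z_1$ times a fixed nonzero function of the other variables. On bounded sets of $\tau$, the second factor contributes an amount bounded above and below. We may therefore assume $d=3$.

Multiplying $h$ by $e^{-i\tau_1Q}$ translates $\tau$, and dilating $Z$ rescales $\tau$ and $\xi$. It thus suffices to take $Q=Z^2/2$, with
$$(I,J)=([0,1],[2,3])\ \text{ if }p<2,\qquad (I,J)=([2,3],[0,1])\ \text{ if }p>2.$$

**Step 1: A family of lines.** For $n\ge2$ and $\alpha\in\{0,\dots,n-1\}^n$, put
$$\ell_\alpha(\tau)=\sum_{j=1}^n\alpha_j\omega_j(\tau),\qquad\omega_j(\tau)=n^{n-j}(\tau-j/n).$$
For $l\in\mathbb Z$, let $N_l(\tau)$ count the $\alpha$ with $\ell_\alpha(\tau)\in[l,l+1)$. Then $\sum_lN_l=n^n$.

If $\tau\in[2,3]$, then $\omega_j\ge n\omega_{j+1}$, so $\omega_i-(n-1)\sum_{j>i}\omega_j\ge\omega_n\ge1$. The values $\ell_\alpha(\tau)$ are therefore $1$-separated, and every $N_l\le1$.

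If $\tau\in[0,1]$, choose $i\in\{1,\dots,n\}$ with $|\tau-i/n|\le1/n$. The terms with $j\ge i$ contribute at most
$$n^{n-i}\sum_{r\ge0}(r+1)n^{-r}\le4n^{n-i}$$
in absolute value. There are $n^{i-1}$ choices for the earlier digits. Hence at most $n^{i-1}(8n^{n-i}+1)\le9n^{n-1}$ of the $N_l$ are nonzero.

Put $H(\tau)=n^{-n}\sum_lN_l(\tau)^{p/2}$. Then $H=1$ on $[2,3]$. On $[0,1]$, Hölder's inequality gives
$$H\le(n/9)^{p/2-1}\ \text{ if }p<2,\qquad H\ge(n/9)^{p/2-1}\ \text{ if }p>2.$$
In both cases $\int_IH\big/\int_JH\to0$ as $n\to\infty$.

**Step 2: Wave packets.** Choose a bump function $\phi\ge0$ with integral one and support so small that $|E\phi|\ge1/2$ on $[0,3]\times[-1,1]$. We also have $|E\phi(\tau,\xi)|\lesssim(1+|\xi|)^{-2}$ for $\tau\in[0,3]$.

Write $\ell_\alpha(\tau)=c_\alpha+s_\alpha\tau$ and put $h_\alpha(Z)=e^{-ic_\alpha Z}\phi(Z+s_\alpha)$. Then
$$|Eh_\alpha(\tau,\xi)|=|E\phi(\tau,\xi-\ell_\alpha(\tau))|.$$
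Let $h=\sum_\alpha\pm h_\alpha$ with independent uniform signs. By Khintchine's inequality, uniformly in $n$ and $\tau\in[0,3]$,
$$\mathbb E\|Eh(\tau,\cdot)\|_{L^p}^p\asymp\int\Big(\sum_\alpha|Eh_\alpha|^2\Big)^{p/2}d\xi\asymp n^nH(\tau).$$
To justify the last step, note that the inner sum is at least $N_l/4$ on $[l,l+1)$, and at most $C\sum_lN_l(1+|\xi-l|)^{-4}$ everywhere. For the upper bound, apply Jensen's inequality if $p>2$, and subadditivity of $t^{p/2}$ if $p<2$.

Integrating over $I$ and $J$, the ratio of the two expectations tends to zero. Some choice of signs achieves at most this ratio. ∎

### A.6 Proof of Theorem 3.4

By Propositions 3.2 and 3.3, it suffices to determine when $\kappa_p>0$.

**The case $p=2$.** Let $s$ be as in Lemma A.1. We use standard elliptic regularity together with Sobolev extension [23, Chapters 1 and 2]: for each $\phi\in H^s(\mathbb R^d)$ there is $v\in H^s(\mathbb R^d)$ with $\mathcal Nv=0$ in $\Omega$, $v=\phi$ on $\partial\Omega$, and $\|v\|_{H^s}\lesssim\|\phi\|_{H^s}$. Since $s>2+d/2$, the function $v$ is $C^2$.

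Write $g_{\rm b}=\langle\nu,\Phi\rangle$ with $\nu$ an atomic measure on $\partial\Omega$. Write $g_{\rm r}+g_{\rm b}=\langle\rho,\Phi\rangle$ with $\rho=\nu+\sum_ic_i\mathcal N^*\delta_{x_i}$. Then $\langle\nu,\phi\rangle=\langle\rho,v\rangle$, so $\|\nu\|_{H^{-s}}\lesssim\|\rho\|_{H^{-s}}$. Lemma A.1 gives $\kappa_2>0$.

**The case $p\ne2$, $d\ge3$.** Suppose $\kappa_p>0$. For real $\tau$,
$$|1-\zeta|=\frac{2\operatorname{Im}\tau_0}{|\tau-\bar\tau_0|}.$$
This is at most $2$ everywhere, and at most $1/2$ outside a bounded interval $I$. Choose $n$ with $2^{-np}\le\kappa_p^p/2$, and apply (4) with $P(\zeta)=(1-\zeta)^n$. For every $h$ we obtain
$$\frac{\kappa_p^p}2\int_{\mathbb R}W_h\le2^{np}\int_IW_h.$$
Hence, for every bounded interval $J$, there is $C_J$ such that
$$\|Eh\|_{L^p(J\times\mathbb R^{d-2})}\le C_J\|Eh\|_{L^p(I\times\mathbb R^{d-2})}\qquad\text{for all }h.$$
This contradicts Proposition 3.6. ∎

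### A.7 Proof of Corollary 3.7

We use the notation of Appendix A.2.

(a) The gradient contributed by one neuron is uniformly continuous in that neuron's parameters on compact sets. For $\|\theta-\theta_0\|_\infty\le\delta$, the ratio $|n_\theta(c)-n_{\theta_0}(c)|/n(c)$ therefore tends to zero with $\delta$, uniformly in $c$ and $N$. In model (O), $n_\theta$ does not depend on $\theta$. The claim follows from (1), (3) and (7).

(b) Since $r_p=0$, choose $\mathcal X$ and $c$ with
$$n(c)<\min\{\epsilon,1\}\,\big(n(c^{\rm r},0)+n(0,c^{\rm b})\big).$$
Both parts of $c$ are then nonzero. Choose polynomials with $f_{\rm r}(x_i)=-c_i^{\rm r}$ and $f_{\rm b}(y_i)=-c_i^{\rm b}$.

The $a_j$ are centered, so $\mathcal Nu_{\theta_0}(x_i)$ and $u_{\theta_0}(y_i)$ tend to zero almost surely. The residual vector therefore tends to $c$. By (1) and (7), $r^\star(\theta_0)<\epsilon$ for all large $N$.

Finally, apply (7) in model (O), with $k$ replaced by $k+1$ if the network is of type (F). It shows that the linear map from output weights to collocation values is onto for large $N$. Both losses can thus be made zero. ∎

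### A.8 Proof of Proposition 3.8

For the Laplacian, $\tau_0=i$. With $\tau=\tan\vartheta$ we have $\zeta=-e^{2i\vartheta}$ and $|1-\zeta|=2|\cos\vartheta|$. By Plancherel's theorem, $W_h\,d\tau$ is a multiple of $v\,d\vartheta$, where $v=|1-\zeta|^{2k+d-1}$.

Szegő's theorem [24] states that the infimum of the circle average of $|P|^2v$, over polynomials with $P(0)=1$, is the geometric mean of $v$. This geometric mean is $1$. The arithmetic mean of $v$ is $\Gamma(2k+d)/\Gamma(k+\frac{d+1}2)^2$. Now apply (4), the bound $r_2\le\kappa_2$, and Stirling's formula. ∎

## Appendix B. Additional detail and proofs for Section 5

### B.1 Recovering the boundary residual

We normalize surface measure to have mass one. Let $\Pi_\ell$ project onto spherical harmonics of degree $\ell$, and write $\nu_\ell=\Pi_\ell\nu$. Let $T_n$ be the Chebyshev polynomial. Throughout this appendix,
$$n=\ell-k-1,\qquad c_\ell=\frac{\Gamma(d/2)\,n!}{2^{k+2}\,\Gamma(\ell+d/2)}\quad(n\ge1).$$

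**Lemma B.1.** In model (O), let $\nu$ be a finite measure on the sphere, and let $\Psi=G\nu+g_{\rm r}$ with $g_{\rm r}\in V_{\rm r}$. For $n\ge1$,
$$c_\ell\nu_\ell=\int_0^\pi\cos(nt)\,\Pi_\ell\Psi(\cdot,\cos t)\,\sin t\,dt.\tag{11}$$
Moreover, $\|\nu_\ell\|_\infty\le C_\ell\|\Psi\|_1$ for every $\ell\ge0$.

*Proof.* Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$. By the Funk–Hecke formula, $\int Y(w)(w^\top x)^j\,dw$ vanishes for $j<\ell$, and
$$\int Y(w)(w^\top x)^\ell\,dw=\frac{\ell!\,\Gamma(d/2)}{2^\ell\,\Gamma(\ell+d/2)}\,Y(x).$$
For $n\geq1$ and $|y|\le1$, the integral $\int_{-1}^1T_n(b)\sigma_k(y-b)\,db$ is a polynomial in $y$ of degree $\ell$, with leading coefficient $2^{n-1}n!/\ell!$. Hence
$$\iint Y(w)T_n(b)\,\sigma_k(w^\top x-b)\,db\,dw=c_\ell Y(x),\qquad|x|\le1.$$
The right side is harmonic, so $Y(w)T_n(b)$ annihilates $V_{\rm r}$. Pairing it with $\Psi$ proves (11).

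The same computation bounds $\nu_\ell$ for every $n\ge0$. For $\ell\le k$, write $\Psi=G\rho$. By (6), the function $w\mapsto\langle\rho,(w^\top x)^\ell\rangle$ has $L^1$ norm $\lesssim\|\Psi\|_1$. Integrating it against $Y(w)$ bounds $\langle\rho,Y\rangle=\langle\nu,Y\rangle$. ∎

### B.2 Proof of Theorem 5.1

Let $g_{\rm b}=\langle\nu,\Phi\rangle$, and let $\Psi$ be the first component of $g_{\rm r}+g_{\rm b}$. Using the angle $\phi$ on the circle, put
$$F_\pm=\sum_{\ell\ge k+2}c_\ell\,\hat\nu(\pm\ell)\,e^{\pm i\ell\phi}.$$
On either half-line of frequencies, the multiplier $\cos((\ell-k-1)t)$ is an average of two rotations with unimodular coefficients. The projection onto a half-line of frequencies is bounded on $L^p$, by the theorem of M. Riesz. Thus (11) gives $\|F_\pm\|_{L^p}\lesssim\|\Psi\|_p$.

For $d=2$, we have $1/c_\ell=2^{k+2}\ell(\ell-1)\cdots(\ell-k)$, a polynomial of degree $k+1$. Bounding the low frequencies by Lemma B.1, we obtain
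$$\nu=\sum_{j=0}^{k+1}\partial_\phi^jF_j,\qquad\|F_j\|_{L^p}\lesssim\|\Psi\|_p.$$
By the Leibniz rule, $x_1\nu$ and $x_2\nu$ have representations of the same kind.

For fixed $b$, the operator $G$ is convolution with $\sigma_k(\cos\phi-b)$. The $k$th derivative of this kernel is piecewise smooth with at most two jumps. Its derivatives of order at most $k+1$ are therefore measures whose total variation is bounded uniformly in $b$. Young's inequality and (5) give $\|g_{\rm b}\|_p\lesssim\|\Psi\|_p$. Hence $\kappa_p>0$. ∎

### B.3 Proof of Theorem 5.2

As in (3), it suffices to estimate the infimum of $\|\Psi\|_p/\|G\nu\|_p$, where $\deg\nu\le\Lambda$ and $\Psi-G\nu\in\overline{V_{\rm r}}$. The classical facts used below about the Legendre polynomials $P_\ell$ can be found in [25].

Let $\mathsf D=\sqrt{1/4-\Delta_{S^2}}-1/2$, which acts as $\ell$ on harmonics of degree $\ell$. Fix $0\le\beta\in C_c^\infty(\frac12,2)$ whose dyadic dilates sum to one.

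**Step 1: The boundary gradient.** For a harmonic $Y$ of degree $\ell>k$, the Funk–Hecke and Rodrigues formulas give $GY(w,b)=Y(w)\gamma_\ell(b)$, where
$$\gamma_\ell(b)=\frac12\int_{-1}^1\sigma_k(y-b)P_\ell(y)\,dy=\frac{(-1)^n}{2^{\ell+1}\ell!}\,\partial_b^n(1-b^2)_+^\ell.\tag{12}$$
Inserting the Dirichlet–Mehler formula for $P_\ell$ and evaluating a beta integral gives
$$\gamma_\ell(\cos t)=C_k\int_{-t}^t(\cos s-\cos t)^{k+1/2}e^{i(\ell+1/2)s}\,ds,\qquad0<t<\pi.$$
In the half-strip above $[-t,t]$, the function $\cos s-\cos t$ vanishes only at $\pm t$. Since $\ell>k$, we may move the contour to the two vertical sides. There $|\cos(\pm t+iy)-\cos t|\le\sinh y$, so
$$\gamma_\ell(\cos t)=\sum_\pm\int_0^\infty m_\pm(t,y)\,e^{i\ell(\pm t+iy)}\,dy,\qquad|m_\pm(t,y)|\lesssim(\sinh y)^{k+1/2},\tag{13}$$
with $m_\pm$ independent of $\ell$. The same formula with $k-1$ in place of $k$ gives $|\gamma_\ell'|\lesssim\ell^{-k-1/2}$.

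Let $\lambda\ge8k$ and $\nu^\lambda=\beta(\mathsf D/\lambda)\nu$. For fixed $w$, the function $e^{is\mathsf D}\nu^\lambda(w)$ is a polynomial in $e^{is}$ containing only powers above $\lambda/2$. By subharmonicity, its $L^p$ norm over a period on $\operatorname{Im}s=y$ is at most $e^{-\lambda y/2}$ times its norm on $\operatorname{Im}s=0$. Thus (13) and Minkowski's inequality give
$$\|G\nu^\lambda\|_p\lesssim\lambda^{-k-3/2}\,\|e^{it\mathsf D}\nu^\lambda\|_{L^p([-\pi,\pi]\times S^2)}.\tag{14}$$

**Step 2: The lower bound.** We use [11, Theorem 1.4]. It states that a Fourier integral operator from two to $2+1$ dimensions, with a symbol of order zero and satisfying the cinematic curvature condition, maps $W^{s,p}$ locally to $L^p$ whenever $p\ge4$ and $s>\frac12-\frac2p$.

The group $e^{it\mathsf D}$ is such an operator, since it has the canonical relation of the half-wave group on $S^2$. Interpolating with $L^2$, we obtain for $p\ge2$
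$$\|e^{it\mathsf D}\beta(\mathsf D/\lambda)f\|_{L^p([-\pi,\pi]\times S^2)}\le C_\varepsilon\lambda^{\delta(p)+\varepsilon}\|f\|_{L^p(S^2)}.$$
By Minkowski's inequality and periodicity, the operator
$$\mathcal T_\lambda a(t)=\int_{-\pi}^\pi e^{i(t-t')\mathsf D}\beta(\mathsf D/\lambda)\,a(t')\,dt'$$
has norm $O_\varepsilon(\lambda^{\delta(p)+\varepsilon})$ on $L^p([-\pi,\pi]\times S^2)$. It is self-adjoint, so the bound also holds for $4/3\le p\le2$.

Take $a(t)=\frac12e^{i(k+1)t}|\sin t|\,\Psi(\cdot,\cos t)$. By (11),
$$\mathcal T_\lambda a(t)=\sum_\ell\beta(\ell/\lambda)\,c_\ell\,e^{i\ell t}\,\nu_\ell.$$
The function $1/c_\ell=C\,\Gamma(\ell+\frac32)/\Gamma(\ell-k)$ is a symbol of order $k+\frac32$ in $\ell$. On frequencies $\ell\asymp\lambda$, multiplication by it is therefore convolution in $t$ with a kernel of $L^1$ norm $O(\lambda^{k+3/2})$. With (14), this yields
$$\|G\nu^\lambda\|_p\le C_\varepsilon\lambda^{\delta(p)+\varepsilon}\|\Psi\|_p.$$
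Sum over dyadic $\lambda\in[8k,2\Lambda]$, and bound the finitely many remaining degrees by Lemma B.1. This proves the lower bound.

**Step 3: Admissible cancellations.** The upper bound is trivial for $p\le4$, so let $p>4$. Fix a harmonic $Y$ of degree $\ell$, with $n\ge1$. We claim that $Y(w)\chi(b)\in\overline{V_{\rm r}}$ whenever $\chi\in L^p(-1,1)$ has parity $(-1)^n$ and is orthogonal to all polynomials of degree at most $n$.

Integrate $\Delta\Phi$ against $Y$ over the sphere of radius $\sqrt u$, where $0<u<1$. By (12), this shows that
$$Y(w)\,\partial_b^{n+2}(u-b^2)_+^\ell\in\overline{V_{\rm r}}.$$
Every even $\phi\in C_c^\infty(-1,1)$ equals $\phi_1(b^2)$ for a smooth $\phi_1$, and Taylor's formula gives
$$\phi(b)=\frac{(-1)^{\ell+1}}{\ell!}\int_0^1(u-b^2)_+^\ell\,\phi_1^{(\ell+1)}(u)\,du.$$
Hence $Y\phi^{(n+2)}\in\overline{V_{\rm r}}$. An $L^q$ function of parity $(-1)^n$ that annihilates all these $\phi^{(n+2)}$ has vanishing derivative of order $n+2$. By parity, it is a polynomial of degree at most $n$. The Hahn–Banach theorem proves the claim.

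Now define
$$\chi_\ell(\cos t)=\frac{8c_\ell}\pi\cos t\,\sin((n+2)t)=\frac{2c_\ell}\pi\cdot\frac{\cos nt-\cos(n+4)t}{\sin t}.$$
Both $\chi_\ell$ and $\gamma_\ell$ have parity $(-1)^n$ and are orthogonal to $T_0,\dots,T_{n-1}$. Both have integral $c_\ell$ against $T_n$. Therefore $Y(\chi_\ell-\gamma_\ell)\in\overline{V_{\rm r}}$.

**Step 4: A focusing residual.** We may assume that $\lambda=\Lambda/2$ is large. Fix $e\in S^2$, put $Z_\ell(w)=(2\ell+1)P_\ell(e^\top w)$, and set
$$\nu=\sum_\ell\frac{\beta(\ell/\lambda)\cos(n\pi/2)}{c_\ell}\,Z_\ell,\qquad \Psi=\sum_\ell\frac{\beta(\ell/\lambda)\cos(n\pi/2)}{c_\ell}\,Z_\ell\,\chi_\ell.$$
By Step 3, $\Psi-G\nu\in\overline{V_{\rm r}}$.

Only even $n$ contribute. For these, (12) gives
$$\cos(n\pi/2)\,\gamma_\ell(0)=\frac{n!}{2^{\ell+1}\ell!}\binom\ell{n/2}\asymp\ell^{-k-3/2}\asymp c_\ell.$$
Recall that $|\gamma_\ell'|\lesssim\ell c_\ell$, and note that $P_\ell(e^\top w)\ge1/2$ when $|w-e|\le c/\lambda$ for a small $c>0$. It follows that $G\nu\gtrsim\lambda^2$ on the set where $|b|\le c/\lambda$ and $|w-e|\le c/\lambda$. Hence
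$$\|G\nu\|_p\gtrsim\lambda^{2-3/p}.\tag{15}$$

To bound $\Psi$, let $K_s=\sum_\ell\beta(\ell/\lambda)e^{i\ell s}Z_\ell$. Orthogonality gives $\|K_s\|_{L^2}\lesssim\lambda$. We claim that
$$\|K_s\|_\infty\lesssim\lambda^{3/2}|\sin s|^{-1/2}.$$
Write $e^\top w=\cos\vartheta$ with $0\le\vartheta\le\pi$. If $\sin\vartheta\ge|\sin s|/2$, the claim follows from Bernstein's bound $|P_\ell(\cos\vartheta)|\le(\ell\sin\vartheta)^{-1/2}$.

Otherwise, Laplace's integral writes $K_s(w)$ as an average of the sums $\sum_\ell\beta(\ell/\lambda)(2\ell+1)\zeta^\ell$ over the points $\zeta=e^{is}(\cos\vartheta+i\sin\vartheta\cos\phi)$. These points satisfy $|\zeta|\le1$ and $|1-\zeta|\ge|\sin s|/2$. By summation by parts, each sum is $O(\min\{\lambda^2,\lambda/|\sin s|\})$, which proves the claim.

Interpolating the two bounds gives $\|K_s\|_{L^p}\lesssim\lambda^{3/2-1/p}|\sin s|^{-1/2}$. The function $\Psi(\cdot,\cos t)$ equals $\cos t$ times a combination of the four kernels $K_{\pm t\pm\pi/2}$, with bounded coefficients. For these kernels $|\sin s|=|\cos t|$, so
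$$\|\Psi\|_p\lesssim\lambda^{3/2-1/p}.$$
Dividing by (15) gives $r_p(\Lambda)\lesssim\Lambda^{-1/2+2/p}$. ∎
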